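\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\und}{\mathrel{\&}}
\newcommand{\nicht}{\mathop{\thicksim}}
\newenvironment{proofsketch}{\noindent\emph{Proof sketch.}}{\hfill\qed\vspace{1ex}}

\begin{document}
\title{A Piron Theorem for Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Closed convex cones, with polarity as negation, form an ortholattice that is used to model concepts geometrically. Leemhuis, \"Oz\c{c}ep and Wolter proposed to look for rules that characterise cones as orthomodularity helps to characterise Hilbert subspaces. We give such a rule. It mentions the reflection $a\mapsto -a$ and becomes the orthomodular law when the reflection is the identity. We prove that an irreducible, complete, atomistic ortholattice of dimension at least four with a nontrivial reflection fulfils this rule and a signed covering law if and only if it is the ortholattice of all closed convex cones of a real Hilbert space. Unlike Piron's axioms for subspaces, these axioms determine the scalar field, and they do so in finite as well as infinite dimension. In particular, for each $n\geq 4$ the closed convex cones of $\R^n$ form the only complete ortholattice that satisfies a certain first-order sentence.
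\end{abstract}

\section{Introduction}

Geometric approaches to knowledge representation interpret concepts as regions of a vector space. Closed convex cones are attractive regions because they come with a negation, namely polarity. Together with intersection and closed sum, polarity makes the closed convex cones of $\R^n$ an ortholattice $\Cc_n$. Leemhuis, \"Oz\c{c}ep and Wolter \cite{LOW20} showed that this ortholattice violates the familiar weakenings of distributivity, orthomodularity among them. Their paper ends with a programme: to find rules that do for cones what orthomodularity does in the characterisation of the closed subspaces of a Hilbert space.

For subspaces, that characterisation has two parts. By the theorem of Birkhoff--von Neumann and Piron \cite{BvN,Piron}, an irreducible, complete, atomistic orthomodular lattice with the covering law and height at least four is the lattice of closed subspaces of a Hermitian space over some division ring. These axioms do not determine the division ring, even in infinite dimension \cite{Keller}. Sol\`er's theorem \cite{Soler} shows that the space is a real, complex or quaternionic Hilbert space if it also contains an infinite orthonormal sequence. It says nothing about finite dimension.

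In this paper we carry out the programme for cones. We use one operation that cannot be seen on subspaces, the reflection $a\mapsto -a$. Inserting a sign at two places in the orthomodular law gives a rule that is true of cones:
\[
\text{if } -b\leq c^\bot \text{ and } a\leq b\vee c, \text{ then } a\leq b\vee\bigl(c\wedge(a\vee -b)\bigr). \tag{sOM}
\]
The covering law has a signed version (sC) as well. For the trivial reflection, (sOM) and (sC) are exactly Piron's two laws.

Our main contribution is a dichotomy (Theorem~\ref{thm:main}). Consider an irreducible, complete, atomistic ortholattice with reflection that has dimension at least four and fulfils (sOM) and (sC). Either its reflection is trivial and it is one of Piron's lattices, or it is the ortholattice of all closed convex cones of a \emph{real Hilbert space}. Thus no counterpart of Sol\`er's hypothesis is needed for cones, and finite dimensions are covered. The axioms mention no order on scalars, no topology and no transitive group of symmetries. We also show that, if completeness is replaced by the requirement that every element be a finite join of atoms, the models with nontrivial reflection are the ortholattices of polyhedral cones over ordered fields. Finally, since the reflection of cones is definable, we obtain for $n\geq4$ a characterisation of $\Cc_n$ in the plain language of ortholattices.

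Section~\ref{sect:prelim} fixes notation and states the classical results that we use. Section~\ref{sect:main} first examines the rule proposed in \cite{LOW20} and then presents the signed laws and the results. Related work is discussed in Sect.~\ref{sect:related}, followed by a conclusion. All proofs that are only sketched in the main text are given in full in the appendix.

\section{Preliminaries}\label{sect:prelim}

\subsection{Lattices}\label{subsect:lattices}

An \emph{ortholattice} is a lattice with bounds $0,1$ and an order-reversing involution $\cdot^\bot$ such that $a\wedge a^\bot=0$. We write $a\perp b$ for $a\leq b^\bot$. It is \emph{orthomodular} iff $b\leq a$ entails $a=b\vee(b^\bot\wedge a)$. An \emph{atom} is a minimal nonzero element. A lattice is \emph{atomistic} iff each element is the join of the atoms below it, and \emph{finitary} iff each element is a join of finitely many atoms. It fulfils the \emph{covering law} iff, for each element $a$ and each atom $x$, nothing lies strictly between $a$ and $a\vee x$. Its \emph{height} is the supremum of the lengths of its finite chains.

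A \emph{Hermitian space} is a left vector space $V$ over a division ring $K$ with an involutive anti-automorphism $*$, together with a biadditive form such that
\[
\ip{\alpha u}{\beta v}=\alpha\ip uv\beta^*,\qquad \ip vu=\ip uv^*,\qquad \ip uu\neq0\ \text{ for }u\neq0 .
\]
The subspaces $U$ with $U=U^{\bot\bot}$ form an ortholattice $\Sc(V)$, which contains all finite-dimensional subspaces. We often use the following consequence of nondegeneracy. If $v_1,\dots,v_k$ are linearly independent, then the values $\ip u{v_i}$, and likewise the values $\ip{v_i}u$, can be prescribed arbitrarily by a choice of $u$.

\begin{proposition}[{\cite{BvN,Piron}; see \cite[Thm.~34.5]{MM}}]\label{prop:piron}
Every directly irreducible, complete, atomistic orthomodular lattice with the covering law and height at least $4$ is isomorphic to $\Sc(V)$ for a Hermitian space $V$.
\end{proposition}

\begin{proposition}[{\cite{AA}; see \cite[Thm.~34.9]{MM}}]\label{prop:aa}
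A real inner product space $V$ for which $\Sc(V)$ is orthomodular is a Hilbert space.
\end{proposition}

\subsection{Cones}

An \emph{inner product space} over an ordered commutative field $K$ is a $K$-vector space $V$ with a positive definite symmetric bilinear form. The \emph{polar} of $S\subseteq V$ is
\[
S^\circ=\{v\in V\mid \ip uv\leq0\text{ for all }u\in S\}.
\]
The sets $a$ with $a=a^{\circ\circ}$ are convex cones. They form a complete atomistic ortholattice $\Bc(V)$ with $a^\bot=a^\circ$, $a\wedge b=a\cap b$ and $a\vee b=(a\cup b)^{\circ\circ}$. Its atoms are the rays $K_{\geq0}\,u$ with $u\neq0$.

If $H$ is a real Hilbert space, then by the bipolar theorem $\Bc(H)$ consists of all topologically closed convex cones, and $a\vee b$ is the closure of $a+b$. In this case we write $\Cc(H)$, and $\Cc_n=\Cc(\R^n)$.

If $V$ has finite dimension, then $\Pc(V)$ denotes the set of finitely generated, or \emph{polyhedral}, cones. The theorems of Farkas, Minkowski and Weyl hold over every ordered field \cite{SW}. They say that $S^{\circ\circ}$ is the conic hull of $S$ for finite $S$, and that $\Pc(V)$ is a subortholattice of $\Bc(V)$. In $\Pc(V)$ we therefore have $a\vee b=a+b$.

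\subsection{Orthologics}

Goldblatt's minimal orthologic $Omin$ \cite{Goldblatt} is a calculus of sequents $A\vdash B$ with connectives $\und$, $\vee$ and $\nicht$. It derives exactly the inequalities that hold in all ortholattices. Adding the orthomodular law gives minimal quantum logic. We pass freely between a rule of such a calculus and the corresponding implication between lattice inequalities.

\section{Towards a Characterisation of Cones}\label{sect:main}

\subsection{A Cone Counterexample to Partial Orthomodularity}\label{subsect:pom}

In lattice notation, the rule proposed in \cite{LOW20} reads as follows.
\begin{description}
\item[(pOM)] If $b\leq a$, \ $a^\bot\vee b\leq c$ and $b\vee c^\bot=(a\wedge c)\vee c^\bot$, then $a\wedge(a^\bot\vee b)\leq b$.
\end{description}
Theorem~1 of \cite{LOW20} asserts (pOM) for every $\Cc_n$. That assertion is not correct, so the rule cannot be our starting point.

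\begin{proposition}\label{prop:pom}
Rule (pOM) fails in $\Cc_n$ for every $n\geq3$.
\end{proposition}
\begin{proof}
In the first three coordinates put $p=(2,-1,0)$, $q=(2,1,-1)$, $w=(-1,-1,1)$ and $y=(-1,1,0)$. Let $b$ be the conic hull of $p,q$, let $a$ be that of $p,q,w$, and let $c=\{w\}^\circ$. Since $\ip pw$ and $\ip qw$ are negative and $w\in a$, we have $a^\circ\vee b\subseteq c$. Since $b\vee c^\circ=a$ and $b\subseteq a\cap c\subseteq a$, the third premise holds too. The inner products of $y$ with $p,q,w$ are $-3,-1,0$, so $y\in a^\circ$. Hence $(1,0,0)=q+w=y+p$ lies in $a\cap(a^\circ\vee b)$. It does not lie in $b$. \qed
\end{proof}

\subsection{A Logic of Signed Orthomodularity and its Properties}

The proof that subspaces are orthomodular writes a vector as $x=y+z$ and recovers $z$ as $x-y$. For cones the same step is available, except that $-y$ belongs to the reflected cone. So we keep track of reflections.

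\begin{definition}
A \emph{signed ortholattice} is an ortholattice $L$ with an automorphism $a\mapsto-a$, its \emph{reflection}, such that $--a=a$. The reflection is \emph{trivial} iff it is the identity. An element $f$ is a \emph{flat} iff $f=-f$. The flats form a subortholattice $L_0$, whose height is the \emph{dimension} of $L$.
\end{definition}

We regard $\Bc(V)$, $\Cc(H)$ and $\Pc(V)$ as signed ortholattices with $-a=\{-u\mid u\in a\}$. Their flats are the closed subspaces.

On the side of logic, add to $Omin$ a unary connective $-$ with the axioms $--A\dashv\vdash A$ and $-\nicht A\dashv\vdash\nicht-A$ and the two rules of Fig.~\ref{fig:rule}. The right-hand rule is (sOM). It is equivalent to a single identity, since its premises can be removed by substituting first $a\wedge(b\vee c)$ for $a$ and then $c\wedge(-b)^\bot$ for $c$.

\begin{figure}[h]
\[
\frac{A\vdash B}{-A\vdash-B}
\qquad\qquad
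\frac{-B\vdash\nicht C\qquad A\vdash B\vee C}{A\vdash B\vee(C\und(A\vee-B))}
\]
\caption{Monotonicity of the reflection (left) and signed orthomodularity (right)}\label{fig:rule}
\end{figure}

\begin{proposition}\label{prop:trivial}
If the reflection is trivial, then (sOM) is equivalent to orthomodularity.
\end{proposition}
\begin{proof}
For $b\leq a$ and $c=b^\bot$, rule (sOM) gives $a\leq b\vee(b^\bot\wedge a)$, and the reverse inequality is clear. Conversely, let $b\perp c$ and $a\leq b\vee c$ in an orthomodular lattice. Put $d=b^\bot\wedge(a\vee b)$. Then $a\vee b=b\vee d$ and $d\leq b^\bot\wedge(b\vee c)=c$, which gives the conclusion of (sOM). \qed
\end{proof}

A line consists of two rays. The signed covering law allows for this.
\begin{description}
\item[(sC)] If $f$ is a flat and $x$ is an atom, then every element between $f$ and $f\vee x\vee-x$ is one of $f$, \ $f\vee x$, \ $f\vee-x$, \ $f\vee x\vee-x$.
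\end{description}
The four elements need not be distinct. For the trivial reflection, (sC) is the covering law.

\begin{definition}
A \emph{signed Piron lattice} is an atomistic signed ortholattice that fulfils (sOM) and (sC). It is \emph{irreducible} iff its atoms cannot be partitioned into two nonempty sets, each closed under the reflection, such that every atom in one is orthogonal to every atom in the other.
\end{definition}

Every complete signed Piron lattice is a direct product of irreducible ones (Appendix~\ref{app:hyp}).

\begin{theorem}\label{thm:sound}
For every real Hilbert space $H$, the signed ortholattice $\Cc(H)$ is an irreducible, complete signed Piron lattice.
\end{theorem}
\begin{proofsketch}
The premise $-b\leq c^\bot$ makes $b+c$ closed. Each $x\in a$ is then a sum $y+z$ with $y\in b$ and $z\in c$, and $z=x-y$ lies in $a\vee-b$.
\end{proofsketch}

Our main result is that, from dimension four on, there are no other irreducible complete examples with a nontrivial reflection.

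\begin{theorem}\label{thm:main}
Let $L$ be an irreducible, complete signed Piron lattice of dimension at least $4$. Then exactly one of the following holds.
\begin{enumerate}
\item The reflection is trivial, $L$ is orthomodular, and $L\cong\Sc(V)$ for a Hermitian space $V$.
\item As a signed ortholattice, $L\cong\Cc(H)$ for a real Hilbert space $H$.
\end{enumerate}
\end{theorem}

The proof has two parts. The first extracts an ordered field from the two laws.

\begin{theorem}\label{thm:coord}
Let $L$ be an irreducible signed Piron lattice of dimension at least $4$ with nontrivial reflection.
\begin{enumerate}
\item If $L$ is complete, then $L\cong\Bc(V)$ for an inner product space $V$ over an ordered field.
\item If $L$ is finitary, then $L\cong\Pc(V)$ for a finite-dimensional inner product space $V$ over an ordered field. Conversely, every such $\Pc(V)$ is an irreducible, finitary signed Piron lattice.
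\end{enumerate}
\end{theorem}
\begin{proofsketch}
Proposition~\ref{prop:piron} applies to the flats and yields a Hermitian space over a division ring $K$. Each minimal flat contains exactly two atoms, and orthogonality assigns a sign $+$, $0$ or $-$ to each pair of atoms. We show that these signs come from a character of $K^\times$, that this character is the sign of an ordering, and that $*$ preserves the ordering. Hence $*$ is trivial and $K$ is commutative.
\end{proofsketch}

Completeness of the lattice does not by itself restrict the field, since $\Bc(V)$ is always complete. It is the rule (sOM) that excludes all fields but one.

\begin{theorem}\label{thm:real}
Let $V$ be an inner product space of dimension at least $3$ over an ordered field $K$. Then $\Bc(V)$ fulfils (sOM) iff $K\cong\R$ and $V$ is a Hilbert space.
\end{theorem}
\begin{proofsketch}
Suppose that $K$ has a Dedekind gap. In an affine plane, place two segments on opposite sides of a point, so that, seen from the point, their slopes approach the gap from above and from below. No line over $K$ separates the point from the two segments, but no line through the point meets both of them. The cones over these three sets violate (sOM). Once $K\cong\R$, Proposition~\ref{prop:aa} applies.
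\end{proofsketch}

\begin{proof}[of Theorem~\ref{thm:main}]
If the reflection is trivial, then Propositions~\ref{prop:trivial} and~\ref{prop:piron} give the first case. Otherwise $L\cong\Bc(V)$ by Theorem~\ref{thm:coord}, and $V$ is a real Hilbert space by Theorem~\ref{thm:real}. The cases exclude each other because the reflection of $\Cc(H)$ is nontrivial for $H\neq\{0\}$. \qed
\end{proof}

In $\Cc(H)$ the reflection can be defined from the order. So it can be eliminated from the characterisation.

\begin{corollary}\label{cor:fo}
There is a first-order sentence in the language of ortholattices whose complete models are, up to isomorphism, exactly the $\Cc(H)$ for real Hilbert spaces $H$ of dimension at least $4$. For each $n\geq4$ there is a first-order sentence whose only complete model, up to isomorphism, is $\Cc_n$.
\end{corollary}

The second statement has no analogue for subspaces. The uncountable ortholattice $\Sc(\R^n)$ has a countable elementary substructure, and this substructure is complete because its height is finite.

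Theorem~\ref{thm:main} also says which of Piron's lattices of height at least $4$ belong to real Hilbert spaces: those that are the flats of a lattice as in the theorem with nontrivial reflection. The complex case is obtained by taking a square root of the reflection.

\begin{corollary}\label{cor:complex}
An ortholattice is isomorphic to the ortholattice of closed subspaces of a complex Hilbert space of dimension at least $2$ iff it is isomorphic to $\{a\in L\mid j(a)=a\}$, where $L$ is an irreducible, complete signed Piron lattice of dimension at least $4$ with nontrivial reflection, and $j$ is an automorphism of $L$ with $j(j(a))=-a$ for all $a$.
\end{corollary}

\section{Related Work}\label{sect:related}

The question treated here comes from \cite{LOW20}. Partial orthomodularity was developed further in \cite{LWO24}. McDonald \cite{McDonald} gives a duality for the version of the rule considered there and names the cones of $\R$ and $\R^2$ as examples. We do not claim priority for the observation that partial orthomodularity fails in higher dimensions. Schneider \cite{Schneider} determined the endomorphisms of the lattice $\Cc_n$ for $n\geq3$ and deduced a characterisation of polarity. There the lattice is given, whereas here it is recovered from axioms. Bennett \cite{Bennett} characterised lattices of convex sets, without an orthocomplement.

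Theorem~\ref{thm:main} is modelled on, and uses, the theorems of Birkhoff--von Neumann, Piron and Amemiya--Araki; see \cite{Holland} for the history. Known ways of determining the scalars add hypotheses of another kind: topological ones \cite{Zierler}, an infinite orthonormal sequence \cite{Soler}, or categorical axioms that lead to Sol\`er's theorem \cite{HK}. For finite dimension, Vetterlein \cite{Vetterlein} and Korbel\'a\v{r}, Paseka and Vetterlein \cite{KPV} obtain quadratic spaces from orthogonality relations by assumptions on their automorphisms. Our approach refines the lattice instead, from subspaces to cones.

Two further ingredients have precedents. The conclusion of (sOM) has the shape of the modular, or Dedekind, law for relations \cite{FS}, with join in place of composition and reflection in place of converse. The passage from signs to a character of $K^\times$ in Lemma~\ref{lem:char} adapts Sperner's ordering functions \cite{Sperner}. Axioms for convexity with an antipodal map also appear in spherical geometries \cite{Prenowitz} and in oriented matroids \cite{FL}. These theories have no orthocomplement among their primitives.

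\section{Conclusion}

Once the reflection is part of the language, quantum logics and ortholattices of cones obey the same two laws. For irreducible, complete, atomistic models of dimension at least four, a trivial reflection gives Piron's lattices and a nontrivial one gives the closed convex cones of a real Hilbert space.

Like Piron's theorem, this characterises whole lattices. We do not claim that the calculus of Fig.~\ref{fig:rule} derives every sequent valid for cones. We have also not classified the models of dimension three, where Proposition~\ref{prop:piron} is not available.

\appendix
\section{Proofs and Further Results}

\subsection{Proof of Theorem~\ref{thm:sound}}\label{app:sound}

We already know that $\Cc(H)$ is complete and atomistic.

For (sOM), let $-b\subseteq c^\circ$, so that $\ip yz\geq0$ for all $y\in b$ and $z\in c$. Let $x\in a\subseteq b\vee c$, say $x=\lim(y_k+z_k)$ with $y_k\in b$ and $z_k\in c$. As
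\[
\|y_k\|^2+\|z_k\|^2\leq\|y_k+z_k\|^2,
\]
both sequences are bounded. Along a subsequence they converge weakly, to $y$ and $z$ say. Closed convex sets are weakly closed, so $y\in b$, $z\in c$ and $x=y+z$. Then $z=x-y\in c\cap(a\vee-b)$, and hence $x\in b\vee(c\wedge(a\vee-b))$.

For (sC), let $f$ be a closed subspace and $x$ the ray through $u$. Then $f\vee x\vee-x=f+\R u$. A convex cone between $f$ and $f+\R u$ is the sum of $f$ and its own intersection with $\R u$. This intersection is $\{0\}$, $x$, $-x$ or $\R u$.

Finally, suppose that the rays through $u$ and $v$ lie in different parts of a partition as in the definition of irreducibility. Then $\ip u{\pm v}\leq0$, so $\ip uv=0$. The vector $u+v$ has positive inner product with both $u$ and $v$, so its ray can lie in neither part. \qed

\subsection{Proof of Theorem~\ref{thm:coord}}

The converse statement about $\Pc(V)$ follows as in Appendix~\ref{app:sound}. No limit argument is needed, because $b\vee c=b+c$ in $\Pc(V)$.

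From now on, $L$ is an irreducible signed Piron lattice of dimension at least $4$ that has a nontrivial reflection and is complete or finitary. For an atom $x$ we write $\hat x=x\vee-x$. For $\varepsilon=\pm1$, the atom $\varepsilon x$ is $x$ or $-x$ accordingly.

\begin{lemma}\label{lem:proj}
Let $f$ be a flat and $x$ an atom with $x\nleq f$.
\begin{enumerate}
\item The element $z=f^\bot\wedge(f\vee x)$ is an atom, and $f\vee z=f\vee x$.
\item If also $x\nleq f^\bot$, then $y=f\wedge(f^\bot\vee x)$ is an atom with $x\leq y\vee z$ and $y\leq x\vee-z$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Rule (sOM) with $(a,b,c)=(x,f,f^\bot)$ gives $x\leq f\vee z$. So $z\neq0$, and there is an atom $z'\leq z$. We have $f<f\vee z'\leq f\vee x$. By (sC), $f\vee z'$ is $f\vee x$, $f\vee-x$ or $f\vee\hat x$. In each case it equals $f\vee x$. In the second case this is because reflecting $f\vee-x\leq f\vee x$ gives the reverse inequality.

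Now $z\leq z'\vee f$ and $-z'\leq f^\bot$. So (sOM) with $(a,b,c)=(z,z',f)$ gives
\[
z\leq z'\vee\bigl(f\wedge(z\vee-z')\bigr)=z',
\]
where the equality holds because $z\vee-z'\leq f^\bot$. Hence $z=z'$.

2. By the first part, applied to $f^\bot$, the element $y$ is an atom. Rule (sOM) with $(a,b,c)=(x,z,f)$ gives $x\leq z\vee y'$, where $y'=f\wedge(x\vee-z)\leq y$. Since $x\nleq f^\bot$, we have $x\neq z$, so $y'\neq0$. Hence $y'=y$, and both inequalities follow. \qed
\end{proof}

\begin{lemma}\label{lem:flats}
The atoms of $L_0$ are the elements $\hat x$, and $L_0\cong\Sc(V)$ for a Hermitian space $V$ of dimension at least $4$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:trivial}, $L_0$ is orthomodular. A flat above $x$ or above $-x$ is above $\hat x$. So by (sC), for a flat $f$ there is no flat strictly between $f$ and $f\vee\hat x$. In particular $\hat x$ is an atom of $L_0$. Every flat is the join of the $\hat x$ below it. Hence $L_0$ is atomistic, has no other atoms, and fulfils the covering law.

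If $L$ is complete, then so is $L_0$, because joins of flats are flats. If $L$ is finitary, then $1$ is a finite join of atoms of $L_0$. By the covering law $L_0$ then has finite height \cite[\S8]{MM}, so it is complete again.

A proper direct decomposition of $L_0$ would split its atoms into two nonempty, mutually orthogonal sets. Their preimages under $x\mapsto\hat x$ would contradict the irreducibility of $L$. So Proposition~\ref{prop:piron} applies. \qed
\end{proof}

\begin{lemma}\label{lem:two}
No atom of $L$ is a flat. For all atoms $x,y$ we have $x\perp y$ or $x\perp-y$.
\end{lemma}
\begin{proof}
For atoms $x,y$ with $x\nleq\hat y^\bot$, Lemma~\ref{lem:proj} shows that
\[
y_x=\hat y\wedge(\hat y^\bot\vee x)
\]
is an atom with $x\leq\hat y^\bot\vee y_x$.

Suppose that the atom $x$ is a flat and is not orthogonal to $y$. Then $y_x$ is defined and is a nonzero flat below $\hat y$. So $y_x=\hat y$, and hence $y=-y$. Thus the atoms that are flats are orthogonal to those that are not. Both sets are closed under the reflection, so one of them is empty. If all atoms were flats, the reflection would be trivial, as $L$ is atomistic. So no atom is a flat.

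By (sC) with $f=0$, the atoms below $\hat y$ are now exactly $y$ and $-y$. Since $\hat y^\bot<y^\bot$, there is an atom $x_0\leq y^\bot$ with $x_0\nleq\hat y^\bot$. Then $y_{x_0}\leq y^\bot$. So $y_{x_0}=-y$, and $y\perp-y$.

Let $x$ be any atom. If $x\leq\hat y^\bot$, there is nothing to prove. Otherwise $x\leq\hat y^\bot\vee y_x$, and both joinands are orthogonal to $-y_x\in\{y,-y\}$. \qed
\end{proof}

By Lemma~\ref{lem:two} we can define, for atoms $x$ and $y$,
\[
s(x,y)=\begin{cases}
1&\text{if }x\not\perp y,\\
-1&\text{if }x\not\perp-y,\\
0&\text{otherwise.}
\end{cases}
\]
Since the reflection is an automorphism, $s$ is symmetric and $s(-x,y)=-s(x,y)$. Moreover, $s(x,x)=1$; we have $x\perp y$ iff $s(x,y)\leq0$; and $\hat x\perp\hat y$ iff $s(x,y)=0$.

Identify $L_0$ with $\Sc(V)$, and let $K$ be the division ring of $V$. An atom $x$ \emph{lies over} a nonzero vector $u$ iff $\hat x=Ku$. Over each nonzero vector there lie exactly two atoms, which are reflections of each other. For atoms $x,y$ over $u,v$ we have $s(x,y)=0$ iff $\ip uv=0$.

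\begin{lemma}\label{lem:line}
Let $p,q\in V$ be linearly independent. Let $y$ lie over $q$, and let $z$ lie over $\gamma p+\delta q$ with $\delta\neq0$. Then there is $\varepsilon=\pm1$ such that $s(z,w)=\varepsilon\,s(y,w)$ for every atom $w$ that lies over a vector orthogonal to $p$.
\end{lemma}
\begin{proof}
Let $f=Kp$. Then $f<f\vee z\leq f\vee\hat y$. The element $f\vee z$ is not a flat, since otherwise the atom $f^\bot\wedge(f\vee z)$ would be one. By (sC), therefore, $f\vee z=f\vee\varepsilon y$ for some $\varepsilon=\pm1$. So an atom $w\leq f^\bot$ is orthogonal to $z$ iff it is orthogonal to $\varepsilon y$. The same holds for $-w$. Hence $s(z,w)=s(\varepsilon y,w)$. \qed
\end{proof}

\begin{lemma}\label{lem:char}
There are a homomorphism $\chi\colon K^\times\to\{\pm1\}$, extended by $\chi(0)=0$, and atoms $r(u)$, $t(u)$ over each nonzero $u\in V$, such that
\begin{equation}\label{eq:char}
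s(r(u),t(v))=\chi(\ip uv)\qquad\text{for all nonzero }u,v\in V .
\end{equation}
\end{lemma}
\begin{proof}
Fix a nonzero vector $e$ and an atom $o$ over it. Let $E=\{u\mid\ip ue=1\}$. Any two distinct vectors of $E$ are linearly independent. For $u\in E$, let $r(u)$ be the atom over $u$ with $s(r(u),o)=1$.

\emph{Step 1: one function for each $v\notin Ke$.} Let $w$ lie over $v$. The map $u\mapsto\ip uv$ sends $E$ onto $K$. Suppose that $u\neq u'$ in $E$ satisfy $\ip uv=\ip{u'}v$. Then $p=u'-u$ is orthogonal to $e$ and $v$. Lemma~\ref{lem:line} with $q=u$ gives one sign $\varepsilon$ with
\[
s(r(u'),o)=\varepsilon\,s(r(u),o),\qquad s(r(u'),w)=\varepsilon\,s(r(u),w).
\]
The first equation says that $\varepsilon=1$. So $s(r(u),w)$ depends only on $\ip uv$. We can therefore choose $t(v)\in\{w,-w\}$ and a function $\chi_v\colon K\to\{1,0,-1\}$ with $\chi_v(1)=1$ and
\[
s(r(u),t(v))=\chi_v(\ip uv)\qquad(u\in E).
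\]
The function $\chi_v$ vanishes exactly at $0$.

\emph{Step 2: the functions agree.} Let $e,v,v'$ be linearly independent and $\alpha\neq0,1$. Choose $u,u'\in E$ with
\[
\ip uv=\ip u{v'}=1,\qquad \ip{u'}v=\ip{u'}{v'}=\alpha .
\]
Then $p=u'-\alpha u$ is orthogonal to $v$ and $v'$. Lemma~\ref{lem:line} with $q=u$, $y=r(u)$ and $z=r(u')$ gives $\chi_v(\alpha)=\varepsilon=\chi_{v'}(\alpha)$. Hence $\chi_v=\chi_{v'}$. For arbitrary $v,v'\notin Ke$, compare both with a vector outside the span of $e,v,v'$, which exists as $\dim V\geq4$. So all $\chi_v$ are one function $\chi$.

\emph{Step 3: $\chi$ is multiplicative.} Let $v\notin Ke$ and $\gamma\neq0$. Then $t(\gamma^*v)=\eta\,t(v)$ for some $\eta=\pm1$. Since $\ip u{\gamma^*v}=\ip uv\gamma$, we get $\chi(\alpha\gamma)=\eta\,\chi(\alpha)$ for all $\alpha\in K$. Setting $\alpha=1$ shows that $\eta=\chi(\gamma)$.

\emph{Step 4: the remaining vectors.} For $\gamma\neq0$ and $u\in E$, put $t(\gamma^*e)=\chi(\gamma)\,o$ and $r(\gamma u)=\chi(\gamma)\,r(u)$. Then \eqref{eq:char} holds for all $v\neq0$ and all $u$ with $\ip ue\neq0$.

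It remains to define $r(u)$ when $u\neq0$ and $\ip ue=0$. Let $z$ lie over $u$. For $v$ with $\ip uv\neq0$, put
\[
\eta(v)=s(z,t(v))\,\chi(\ip uv)\in\{\pm1\}.
\]
Such a $v$ is not in $Ke$. Let $v,v'$ be two such vectors, and assume first that $e,v,v'$ are linearly independent. Choose $p\in E$ orthogonal to $v$ and $v'$, and let $q=p+u\in E$. Lemma~\ref{lem:line} with $y=r(q)$ gives a sign $\varepsilon$ with
\[
s(z,t(v))=\varepsilon\,\chi(\ip qv)=\varepsilon\,\chi(\ip uv),
\]
and the same for $v'$. So $\eta(v)=\varepsilon=\eta(v')$. For arbitrary $v,v'$, compare both with a vector that is neither in the span of $e,v,v'$ nor orthogonal to $u$. It exists because $V$ is not a union of two proper subspaces. Hence $\eta$ is constant, and $r(u)=\eta z$ satisfies \eqref{eq:char} whenever $\ip uv\neq0$. If $\ip uv=0$, both sides of \eqref{eq:char} vanish. \qed
\end{proof}

\begin{lemma}\label{lem:order}
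The function $\chi$ is the sign function of an ordering of $K$.
\end{lemma}
\begin{proof}
Choose orthogonal nonzero vectors $u_1,u_2$. Apply Lemma~\ref{lem:proj} to $f=Ku_1$ and $x=r(u_1+u_2)$. This gives atoms $y\leq f$ and $z\leq f^\bot\wedge(f\vee\hat x)=Ku_2$ with
\[
x\leq y\vee z,\qquad y\leq x\vee-z .
\]
Write $y=\varepsilon_1r(u_1)$ and $z=\varepsilon_2r(u_2)$. Given $(\alpha,\beta)\neq(0,0)$, choose $v$ with $\ip{u_1}v=\alpha$ and $\ip{u_2}v=\beta$, and let $w=t(v)$. By \eqref{eq:char},
\[
s(y,w)=\varepsilon_1\chi(\alpha),\qquad s(z,w)=\varepsilon_2\chi(\beta),\qquad s(x,w)=\chi(\alpha+\beta).
\]
As $x\leq y\vee z$, the third number is $\leq0$ whenever the first two are. Using $-w$ in place of $w$, it is $\geq0$ whenever the first two are. The choices $(1,0)$ and $(0,1)$ for $(\alpha,\beta)$ give $\varepsilon_1=\varepsilon_2=1$. Hence $\chi(\alpha)=\chi(\beta)=1$ entails $\chi(\alpha+\beta)\geq0$.

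For $(\alpha,\beta)=(1,-1)$, the atom $w$ is orthogonal to $x$ and not to $y$. As $y\leq x\vee-z$, it is not orthogonal to $-z$. Thus $\chi(-1)=-1$. In particular, $\chi(\alpha)=\chi(\beta)=1$ entails $\alpha+\beta\neq0$, and so $\chi(\alpha+\beta)=1$. The kernel of $\chi$ is therefore closed under sums and products, and it contains exactly one of $\alpha,-\alpha$ for each $\alpha\neq0$. It is the set of positive elements of an ordering. \qed
\end{proof}

\begin{lemma}\label{lem:rays}
The involution $*$ is the identity and $K$ is commutative. After changing the sign of the form if necessary, $V$ is an inner product space and
\begin{equation}\label{eq:sign}
s(r(u),r(v))=\sgn\ip uv\qquad\text{for all nonzero }u,v\in V.
\end{equation}
The map $r$ induces a bijection from the rays of $V$ to the atoms of $L$, and $r(-u)=-r(u)$.
\end{lemma}
\begin{proof}
Write $t(u)=\sigma(u)\,r(u)$ with $\sigma(u)=\pm1$. Then $s(r(u),r(v))=\sigma(v)\chi(\ip uv)$. Put $\theta(\alpha)=\chi(\alpha)\chi(\alpha^*)$. The symmetry of $s$ gives
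\[
\sigma(u)\sigma(v)=\theta(\ip uv)\qquad\text{whenever }\ip uv\neq0 .
\]
Let $u,u'$ be linearly independent and $\alpha\neq0$. Choosing $v$ with $\ip uv=\alpha$ and $\ip{u'}v=1$, we obtain $\sigma(u)\sigma(u')=\theta(\alpha)$. The case $\alpha=1$ shows that $\sigma$ agrees on any two independent vectors, so it is constant. Then $\theta(\alpha)=1$ for all $\alpha\neq0$.

So the additive map $*$ preserves the order. Thus $\alpha<\alpha^*$ holds iff $\alpha^*<\alpha^{**}=\alpha$, which forces $\alpha=\alpha^*$. Since the identity is an anti-automorphism, $K$ is commutative.

Multiply the form by the constant $\sigma$. This leaves $\Sc(V)$ unchanged and gives \eqref{eq:sign}. Since $s(x,x)=1$, the form is positive definite. For $\gamma\neq0$ we have $r(\gamma u)=\pm r(u)$ and $s(r(\gamma u),r(u))=\sgn\gamma$. Hence $r(\gamma u)=(\sgn\gamma)\,r(u)$, which gives the last assertion. \qed
\end{proof}

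We can now finish the proof. For $a\in L$ put
\[
\kappa(a)=\{0\}\cup\{u\neq0\mid r(u)\leq a\}.
\]
As $L$ is atomistic, $\kappa$ is injective. It sends meets to intersections, and $\kappa(-a)=-\kappa(a)$. An atom is below $a^\bot$ iff it is orthogonal to all atoms below $a$. By \eqref{eq:sign} this means that $\kappa(a^\bot)=\kappa(a)^\circ$. So $\kappa$ embeds $L$ into $\Bc(V)$ as a signed ortholattice. If $S\subseteq V\setminus\{0\}$ and the join $a=\bigvee_{u\in S}r(u)$ exists in $L$, then $\kappa(a^\bot)=S^\circ$, and so $\kappa(a)=S^{\circ\circ}$.

If $L$ is complete, it follows that $\kappa$ maps onto $\Bc(V)$. If $L$ is finitary, then $V$ has finite dimension because $L_0$ has finite height. The image of $\kappa$ then consists of the cones $S^{\circ\circ}$ with $S$ finite, so it is $\Pc(V)$. \qed

\subsection{Proof of Theorem~\ref{thm:real}}

One direction is part of Theorem~\ref{thm:sound}. For the other, let $\Bc(V)$ fulfil (sOM).

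Suppose that some nonempty subset of $K$ is bounded above and has no supremum. Then the set of its upper bounds has no least element, and the complement of this set has no greatest element. After an increasing affine change of variable, $1$ is an upper bound and $0$ is not. So the interval $[0,1]$ of $K$ is partitioned into a lower part $D^-\ni0$ and an upper part $D^+\ni1$ such that
\begin{equation}\label{eq:gap}
\text{no $\xi\in K$ satisfies $\alpha\leq\xi\leq\beta$ for all $\alpha\in D^-$ and $\beta\in D^+$.}
\end{equation}
Choose pairwise orthogonal nonzero vectors $e_0,e_1,e_2$, and scale $e_0$ so that $\ip{e_0}{e_0}\geq\ip{e_1}{e_1}+\ip{e_2}{e_2}$. Put $p_\xi=e_1+\xi e_2$ and
\[
a=\{e_0\}^{\circ\circ},\qquad
b=\{e_0+p_\beta\mid\beta\in D^+\}^{\circ\circ},\qquad
c=\{e_0-p_\alpha\mid\alpha\in D^-\}^{\circ\circ}.
\]

\emph{The first premise of (sOM) holds.} For $\alpha,\beta\in[0,1]$ we have
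\[
\ip{e_0+p_\beta}{e_0-p_\alpha}=\ip{e_0}{e_0}-\ip{e_1}{e_1}-\alpha\beta\ip{e_2}{e_2}\geq0 .
\]
So the generators of $-b$ lie in $c^\circ$, and hence $-b\subseteq c^\circ$.

\emph{The second premise holds.} Suppose that $w\in b^\circ\cap c^\circ$ and $\ip{e_0}w>0$. The affine function $g(\xi)=\ip{p_\xi}w$ is then negative on $D^+$ and positive on $D^-$. But $g(0)>0>g(1)$, so $g$ has a zero in $[0,1]=D^-\cup D^+$, a contradiction. Hence $e_0\in(b^\circ\cap c^\circ)^\circ=b\vee c$, that is, $a\subseteq b\vee c$.

\emph{The conclusion fails.} Put $\lambda_i(u)=\ip u{e_i}/\ip{e_i}{e_i}$. A weak homogeneous linear inequality in the $\lambda_i$ that holds on a set $S$ also holds on $S^{\circ\circ}$. Checking generators, we find:
\begin{itemize}
\item on $b$ we have $\lambda_0=\lambda_1$;
\item on $c$ we have $\lambda_0=-\lambda_1\geq0$, and $-\lambda_2\leq-\beta\lambda_1$ for all $\beta\in D^+$;
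\item on $a\vee-b$ we have $-\lambda_2\geq-\alpha\lambda_1$ for all $\alpha\in D^-$.
\end{itemize}
Let $u\in c\cap(a\vee-b)$ and $\mu=-\lambda_1(u)\geq0$. Then $\alpha\mu\leq-\lambda_2(u)\leq\beta\mu$ for all $\alpha\in D^-$ and $\beta\in D^+$. By \eqref{eq:gap}, $\mu=0$. So all three $\lambda_i(u)$ vanish. The span of $e_0,e_1,e_2$ belongs to $\Bc(V)$ and therefore contains $c$, so $u=0$. Thus $b\vee(c\wedge(a\vee-b))=b$. But $e_0\notin b$ by the first item.

This contradicts (sOM). So $K$ is Dedekind complete, that is, $K\cong\R$. The flats of $\Bc(V)$ form the ortholattice $\Sc(V)$, which is orthomodular by Proposition~\ref{prop:trivial}. By Proposition~\ref{prop:aa}, $V$ is a Hilbert space. \qed

\subsection{Proof of Corollary~\ref{cor:fo}}

Call two distinct atoms $x,y$ \emph{opposite} iff they are the only atoms below $x\vee y$. In $\Cc(H)$ the only atom opposite to $x$ is $-x$. Consider the conjunction of the following first-order statements.
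\begin{enumerate}
\item The structure is an atomistic ortholattice, and each atom has exactly one opposite.
\item For each $a$ there is an element, written $-a$, whose atoms are exactly the opposites of the atoms below $a$.
\item The map $a\mapsto-a$ is a reflection that fulfils (sOM) and (sC).
\item There is no flat $f\neq0,1$ such that each atom is below $f$ or below $f^\bot$.
\item There is a chain of five distinct flats.
\end{enumerate}
For a complete lattice the fourth statement is equivalent to irreducibility, since the join of one part of a partition of the atoms is such a flat. By Theorem~\ref{thm:sound}, the conjunction holds in $\Cc(H)$ if $\dim H\geq4$. In any model the reflection is nontrivial, so by Theorem~\ref{thm:main} every complete model is of this form. To single out $\Cc_n$, add that the longest chains of flats have $n+1$ elements. \qed

\subsection{Proof of Corollary~\ref{cor:complex}}

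Let $H$ be a complex Hilbert space of dimension at least $2$, regarded as a real Hilbert space. Multiplication by $i$ induces an automorphism $j$ of $\Cc(H)$ whose square is the reflection. A cone fixed by $j$ is fixed by $j^2$, so it is a real subspace. Hence the fixed cones are exactly the closed complex subspaces. Their polars are their complex orthogonal complements.

Conversely, let $L$ and $j$ be as in the statement. By Theorem~\ref{thm:main} we may assume that $L=\Cc(H)$. As $j$ commutes with $j^2$, it restricts to an automorphism of $\Sc(H)$. For a real Hilbert space of dimension at least $3$, every automorphism of this ortholattice is induced by an orthogonal operator $U$ \cite{Uhlhorn}. The automorphism $U^{-1}j$ of $\Cc(H)$ fixes all flats, so it maps each ray $x$ to $\eta(x)x$ with $\eta(x)=\pm1$. It preserves the function $s$, so $\eta(x)=\eta(y)$ whenever $s(x,y)\neq0$. By irreducibility $\eta$ is constant.

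Replacing $U$ by $\eta U$, we may assume that $U$ induces $j$. Then the isometry $U^2$ maps each ray to its opposite, so $U^2=-\mathrm{id}$. Thus $U$ is multiplication by $i$ for a complex Hilbert space structure on $H$, of complex dimension at least $2$. The first paragraph identifies the fixed cones. \qed

\subsection{On the Hypotheses of Theorem~\ref{thm:main}}\label{app:hyp}

\subsubsection{Irreducibility.}
Let $L$ be a complete signed Piron lattice. Link two atoms if they are not orthogonal or if they are reflections of each other, and let the $X_i$ be the connected components. Identify each element of $L$ with the set of atoms below it. For any set $A$ of atoms, the atoms in $X_i$ that are orthogonal to $A$ are those that are orthogonal to $A\cap X_i$. Hence $L$ is the direct product of the intervals $[0,\bigvee X_i]$. These inherit (sOM) and (sC) and are irreducible. So Theorem~\ref{thm:main} describes every factor of dimension at least $4$.

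\subsubsection{Completeness.}
The signed Piron lattice $\Pc(\Q^4)$ fulfils all the other hypotheses and has a nontrivial reflection. It has countably many atoms, so it is not $\Cc_4$.

\subsubsection{Signed Orthomodularity.}
It would not suffice to require that the flats be orthomodular. The signed ortholattice $\Bc(\Q^4)$ is complete, atomistic and irreducible, it fulfils (sC) by the argument of Appendix~\ref{app:sound}, and its flats are even modular. It too has only countably many atoms.

\subsubsection{Signed Covering.}
Glue two copies of $\Cc_4$ along $0$ and $1$. The result is complete, atomistic and irreducible, and it has dimension $4$. It fulfils (sOM). Indeed, the rule is trivial if $b\in\{0,1\}$. Otherwise the premise $-b\leq c^\bot$ puts $b$ and $c$ into the same copy. If $a$ is in that copy, then Theorem~\ref{thm:sound} applies. If it is not, then $a\vee-b=1$ and the conclusion is the second premise. The lattice is not $\Cc_4$, since $1$ is a join of two atoms.

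\subsubsection{Dimension.}
Some lower bound is needed. Take the eight rays of $\R^2$ at multiples of $45^\circ$. The cones generated by sets of these rays form a finite signed subortholattice of $\Cc_2$. It is an irreducible, complete signed Piron lattice of dimension $2$ with nontrivial reflection, and it is not of the form $\Cc(H)$.

\end{document}
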